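\documentclass[10pt]{article}
\usepackage{mathtools,amssymb,amsthm,fullpage,enumitem,booktabs}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{condition}{Condition}
\newtheorem*{msm}{Assumption $\Lambda$}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prb}{\mathbb{P}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\nom}{\mathrm{nom}}
\newcommand{\QB}{\mathrm{QB}}
\newcommand{\Bin}{\mathrm{Bin}}
\newcommand{\named}[1]{\textup{\textbf{(#1)}}\\}
\setlist{itemsep=0pt,topsep=3pt}
\allowdisplaybreaks

\title{\Large\textbf{The Limits of Sharp Sensitivity Analysis in Small Strata}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The quantile balancing method of Dorn and Guo recovers the sharp bounds of the marginal sensitivity model when conditional outcome quantiles are estimated consistently. This is not possible when few units share each covariate value and no model links different values. We determine how close to sharp a valid analysis can then be. Suppose the nominal propensity score is known and there are infinitely many strata of $m$ units. We show that the best possible worst-case ratio of the reported allowance for confounding bias to the sharp allowance is the value $C_m$ of a polynomial approximation problem, and that a weighted sum of within-stratum spacings attains it. At sensitivity parameter $\Lambda$, the excess $C_m-1$ has order $\sqrt\Lambda/m+\Lambda/m^2$. A ratio of $1+\varepsilon$, for $\varepsilon\le1$, therefore requires order $\sqrt\Lambda/\varepsilon$ units per stratum. Quantile balancing with the best held-out quantiles requires order $\Lambda/\varepsilon^2$, so it can be improved quadratically and no further. The same constants determine the order of the sample size needed under independent sampling from $k$ covariate levels, given known and comparable cell probabilities and bounded conditional second moments. For every fixed ratio above one, this sample size is sublinear in $k$.
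\end{abstract}

\noindent{\it Keywords:} unobserved confounding, partial identification, polynomial approximation

\section{Introduction}

Observational studies often adjust for a covariate with a very large number of values. A study of schooling may compare children from the same family, and a study of a drug may compare patients of the same physician. Such comparisons remove confounding by whatever the members of a stratum share. Members can still differ in unmeasured ways, so a sensitivity analysis is needed, and it has to work with a handful of observations from each stratum.

We ask two questions about this situation.
\begin{enumerate}[label=(\arabic*)]
\item \emph{Partial identification}. How much wider must valid bounds be when each stratum has $m$ units than when each has infinitely many?
\item \emph{Sensitivity analysis}. Which procedure attains this limit, and how far from it are the procedures in current use?
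\end{enumerate}

We work in the marginal sensitivity model of Tan \cite{tan06}, where an unmeasured confounder may multiply or divide the odds of treatment by up to $\Lambda$. Refining the method of \cite{zsb}, Dorn and Guo \cite{dg} (DG from here on) found the sharp bounds in this model and estimated them by balancing a conditional quantile of the outcome. Under regularity conditions their estimates are sharp if the fitted quantiles are consistent, and valid otherwise. Later methods \cite{dgk,tan24,jls} also obtain validity by inserting a fitted quantile, or another dual variable, into a conservative bound. This leaves open how much conservatism is unavoidable when quantiles cannot be learned, and whether fitting them is then the right approach.

Our first contribution answers question (1) in the worst case over outcome distributions. Call the distance from the nominal treatment effect to an upper bound the \emph{bias allowance}. With a known nominal propensity score, small strata inflate the smallest valid allowance by a factor whose supremum is exactly a constant $C_m$. We show that $C_2=\Lambda+1$, find $C_m$ in closed form when $\Lambda\ge(m-1)^2+1$, and determine the order of $C_m-1$ for all $m$ and $\Lambda$. For fixed $\Lambda$ and large $m$,
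\[
C_m-1\sim\frac{\beta}{m}\Big(\sqrt\Lambda+\frac1{\sqrt\Lambda}\Big),
\]
where $\beta=0.2801\ldots$ is Bernstein's constant from approximation theory.

Our second contribution is a procedure that attains $C_m$, which we call the \emph{spacing} method. It has the following properties.
\begin{enumerate}[label=(\roman*)]
\item It fits no quantiles and allows discrete, continuous and mixed outcomes.
\item It comes within a factor $1+\varepsilon\le2$ of the sharp allowance using order $\sqrt\Lambda/\varepsilon$ units per stratum. Quantile balancing with held-out quantiles needs order $\Lambda/\varepsilon^2$, even when an oracle chooses how to fit them. An analogous quadratic gap holds for densities bounded above and below.
\item It brackets the sharp bound, so it can also establish that a finding is sensitive to confounding.
\item Under independent sampling from $k$ covariate levels, with known and comparable cell probabilities and bounded conditional second moments, it attains the factor $C_m$ once $n\gg k^{1-1/m}$. A matching lower bound gives the exact sample size exponent for every target factor.
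\end{enumerate}

The main limitation is that these guarantees are asymptotic in the number of strata, with constants that can be very large when $m$ is large. We do not claim a finite-sample advantage over quantile balancing.

Our tools come from the estimation of nonsmooth functionals, where polynomial estimators are paired with priors that match moments \cite{lns,cl,wy}. The closest earlier results concern binomial mixtures. D'Haultf{\oe}uille and Rathelot \cite{dr} derive sharp bounds on segregation indices from small units. Tian, Kong and Valiant \cite{tkv} show that $m$ trials per unit determine a mixing distribution to additive accuracy $1/m$, improving on the plug-in accuracy $1/\sqrt m$; see also \cite{vkvk}. For binary outcomes and fixed $\Lambda$, that work already implies an additive error of order $1/m$ here. What we add is the exact multiplicative constant for arbitrary outcomes, its dependence on $\Lambda$, and the comparison with quantile balancing. Polynomial methods for treatment effects with many covariate levels have been studied under unconfoundedness \cite{lw,zbhk}. Sensitivity analyses for matched sets \cite{ros} use a different model of confounding.

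\subsection{Setting and background}

A unit has a covariate $X$, a binary treatment $Z$, and potential outcomes $Y(0),Y(1)$, of which we see $Y=Y(Z)$. Let $P$ be the law of $(X,Y,Z)$. Write $e_z(x)=P(Z=z\mid X=x)$ and call $e=e_1$ the nominal propensity score. Throughout, $e$ is bounded away from zero and one, and $\E|Y|<\infty$. The estimand is the average treatment effect (ATE), $\E[Y(1)-Y(0)]$. In the absence of confounding it equals
\[
\psi_{\nom}=\E\big[(2Z-1)Y/e_Z(X)\big].
\]
We discuss upper bounds only. Lower bounds follow on replacing $Y$ by $-Y$.

Until Section \ref{sec:iid}, the data consist of independent strata. For each stratum a value $X$ is drawn, and then $m$ pairs $(Y_i,Z_i)$ are drawn independently given $X$. The analyst sees these pairs and $e(X)$. The value $X$ itself, such as a family background, is not recorded. We write $P^{(m)}$ for the law of the data from one stratum.

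The symbols $\lesssim$ and $\asymp$ hide positive absolute constants, unless other dependence is stated.

\section{The marginal sensitivity model}

Fix $\Lambda>1$ and put $\tau=\Lambda/(\Lambda+1)$ and $\delta=1-\tau$.

\begin{msm}\named{Marginal sensitivity model}
For some unmeasured $U$, the treatment $Z$ is independent of $(Y(0),Y(1))$ given $(X,U)$, and the odds of treatment given $(X,U)$ lie between $\Lambda^{-1}$ and $\Lambda$ times the odds given $X$.
\end{msm}

Let $\psi^+(P)$ be the largest ATE compatible with $P$ and Assumption $\Lambda$. The sharp allowance is $b(P)=\psi^+(P)-\psi_{\nom}$. To express it, define
\[
S_z(y\mid x)=P\big((2z-1)Y>y\mid X=x,Z=z\big),\qquad
t(v)=\min\Big\{v,\frac{1-v}{\Lambda}\Big\},\quad v\in[0,1].
\]
The tent function $t$ is $1$-Lipschitz, vanishes at $0$ and $1$, and has maximum $t(\delta)=\delta$. The following is a restatement of DG's identification result. Equivalent formulas appear in \cite{dgk,tan24}.

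\begin{proposition}\label{prop:formula}\named{The sharp allowance}
For every $P$,
\begin{equation}\label{eq:b}
b(P)=(\Lambda-1)\sum_{z=0}^1\E\Big[(1-e_z(X))\int t\big(S_z(y\mid X)\big)\dd y\Big].
\end{equation}
\end{proposition}

\subsection{Sharpness and small strata}\label{sec:example}

The law $P^{(m)}$ determines $\psi_{\nom}$, but it need not determine $b(P)$. The smallest allowance that the data can justify is
\[
b_m(P)=\sup\{b(P'):P'^{(m)}=P^{(m)}\}.
\]
Indeed, suppose an estimator satisfies $\hat\psi\ge\psi^+(P')-o_{P'}(1)$ for every $P'$ as the number of strata grows. Its distribution is the same under all $P'$ in this supremum, so $\hat\psi\ge\psi_{\nom}+b_m(P)-o_P(1)$ whenever $b_m(P)$ is finite.

Most of our examples have the following form. Given a distribution $\nu$ on $[0,1]$, let $P_\nu$ be the law under which
\begin{equation}\label{eq:Pnu}
X\sim\nu,\qquad Z\mid X\sim\mathrm{Bernoulli}(\tfrac12),\qquad Y\mid X,Z\sim\mathrm{Bernoulli}(XZ).
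\end{equation}
Then $b(P_\nu)=\frac12(\Lambda-1)\int t\dd\nu$, while $P_\nu^{(m)}$ depends only on the first $m$ moments of $\nu$.

For instance, take $\Lambda=2$ and $m=2$. Let $\nu$ put mass $\frac45$ at $\frac56$ and the rest at $0$, and let $\nu'$ put equal mass at $\frac13$ and $1$. Both have mean $\frac23$ and second moment $\frac59$, so no number of pairs can tell them apart. Their sharp allowances are $\frac1{30}$ and $\frac1{12}$. When the truth is $P_\nu$, every valid analysis must report at least $2.5$ times the sharp allowance.

\section{Partial identification results}

This section finds the largest possible value of $b_m(P)/b(P)$ and compares it with what quantile balancing achieves. Proofs are in Appendix \ref{app}.

\subsection{The cost of small strata}

For $m\ge2$, define
\begin{equation}\label{eq:C}
C_m=\min\{C:\text{some polynomial $p$ of degree at most $m$ has } t\le p\le Ct\text{ on }[0,1]\}.
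\end{equation}
The polynomial $v(1-v)/\tau$ is feasible with $C=\Lambda+1$, and the minimum is attained by compactness. Since $t$ is not a polynomial, $C_m>1$. No polynomial of degree one is feasible, and we set $C_1=\infty$.

\begin{theorem}\label{thm:main}\named{Optimal inflation factor}
For every $m\ge2$ and every $P$, we have $b(P)\le b_m(P)\le C_m\,b(P)$. Moreover,
\[
\sup_{P:\,b(P)>0}\frac{b_m(P)}{b(P)}=C_m .
\]
The supremum is approached by indistinguishable pairs $P,P'$ with $e\equiv\frac12$ and binary outcomes. It is also approached by such pairs whose outcomes have finite variance and smooth, positive conditional densities bounded by one.
\end{theorem}

The last sentence shows that the overlap, variance and density conditions of DG do not reduce the factor. The next result evaluates it.

\begin{theorem}\label{thm:size}\named{Size of the optimal factor}
Let $m\ge2$, $\Lambda>1$ and $a=\operatorname{arsinh}(\Lambda^{-1/2})$.
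\begin{enumerate}[label=(\roman*)]
\item $C_m\ge\coth^2((m-1)a)$, with equality if $m=2$ or $\Lambda\ge(m-1)^2+1$. In particular, $C_2=\Lambda+1$.
\item Uniformly in $m$ and $\Lambda$, we have $C_m-1\asymp\sqrt\Lambda/m+\Lambda/m^2$.
\item For fixed $\Lambda$, we have $m(C_m-1)\to\beta(\Lambda^{1/2}+\Lambda^{-1/2})$ as $m\to\infty$.
\end{enumerate}
\end{theorem}

For a target factor $R>1$, let
\[
m^*(R)=\min\{m\ge2:C_m\le R\}.
\]
Part (ii) gives $m^*(1+\varepsilon)\asymp\sqrt\Lambda/\varepsilon$ for $0<\varepsilon\le1$. The square root deserves comment. The quantile that DG balance is exceeded by about one outcome in $\Lambda+1$, so for large $\Lambda$ most strata of size $\sqrt\Lambda$ contain no outcome above it. Strata of this size nevertheless determine the sharp allowance up to a constant factor.

\subsection{Indistinguishable populations}

Polynomials arise because $S_z(y\mid X)^j$ is the chance that $j$ signed outcomes from arm $z$ of a stratum all exceed $y$. Its average is identified for $j\le m$. Replacing $t$ in (\ref{eq:b}) by the polynomial from (\ref{eq:C}) therefore gives an identified quantity between $b(P)$ and $C_mb(P)$.

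This argument looks at one threshold at a time and uses the same polynomial for every $P$. The following proposition shows that no other use of the data improves its worst case.

\begin{proposition}\label{prop:pair}\named{Least favorable pairs}
Let $m\ge1$ and $0<C<C_m$. There are finitely supported distributions $\nu,\nu'$ on $[0,1]$ with the same first $m$ moments such that $\int t\dd\nu'>C\int t\dd\nu$. If $m\ge2$, we may also require $\int t\dd\nu>0$.
\end{proposition}

The construction places $\nu'$ where the optimal polynomial touches $t$, and places $\nu$ where it touches $C_mt$. Strata with constant outcomes are then added to match the remaining moments.

\subsection{Comparison with quantile balancing}

Using a stratum's own empirical distribution in (\ref{eq:b}) understates the allowance, since $t$ is concave. DG guard against such overfitting by cross-fitting, so that the quantile assigned to a unit does not use that unit's outcome. We consider an idealized population version of this approach.

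Give each unit a vector $\widetilde X$ containing $e(X)$ and $m-1$ further outcomes from \emph{each} arm of its stratum, drawn independently given $X$. This is at least as informative as the other $m-1$ units. Allow the analyst to balance any collection of integrable functions of $\widetilde X$, chosen with knowledge of $P$. Knowledge of $P$ covers whatever could be learned from other strata.

The best resulting bound is DG's sharp bound for the covariate $\widetilde X$. Their worst-case weights balance every integrable function of the covariate \cite[Proposition 2]{dg}, and one conditional quantile per arm attains the bound \cite[Theorems 1 and 2]{dg}. Since $Z$ is independent of $X$ given $\widetilde X$, this bound is $\psi_{\nom}+b_m^{\QB}(P)$, where
\begin{equation}\label{eq:bQB}
b_m^{\QB}(P)=(\Lambda-1)\sum_{z=0}^1\E\Big[(1-e_z(X))\int t\big(\E[S_z(y\mid X)\mid\widetilde X]\big)\dd y\Big].
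\end{equation}
Let $K_m$ be the supremum of $b_m^{\QB}(P)/b(P)$ over $P$ with $b(P)>0$.

\begin{theorem}\label{thm:qb}\named{Inflation factor of quantile balancing}
Uniformly in $m\ge2$ and $\Lambda>1$, we have $K_m-1\asymp\sqrt{\Lambda/m}+\Lambda/m$. Consequently, $C_m-1\asymp K_{m^2}-1$.
\end{theorem}

In the worst case, then, an optimal analysis of strata of size $m$ does as well as quantile balancing on strata of size about $m^2$. Theorem \ref{thm:qb} is a relative of the risk bounds for nearest-neighbor classifiers, which treat the symmetric tent: the factor two of Cover and Hart \cite{ch} and the factor $1+O(m^{-1/2})$ of Devroye \cite{dev}.

The extreme examples above have binary or nearly binary outcomes. A quadratic gap remains when these are ruled out. Let $\mathcal D$ be the class of laws with $Y\in[0,1]$ whose conditional densities given $(X,Z)$ lie between $\frac12$ and $2$ on $[0,1]$.

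\begin{theorem}\label{thm:density}\named{Densities bounded above and below}
For $m\ge2$, with constants depending only on $\Lambda$,
\[
\sup_{P\in\mathcal D}\{b_m(P)-b(P)\}\asymp m^{-2},\qquad
\sup_{P\in\mathcal D}\{b_m^{\QB}(P)-b(P)\}\asymp m^{-1}.
\]
The first relation also holds if the laws $P'$ in the definition of $b_m$ are restricted to $\mathcal D$.
\end{theorem}

\section{Sensitivity analysis}

We now give a procedure that attains $C_m$, and then apply it under two other sampling schemes.

\subsection{Sensitivity analysis via spacings}

Write an optimal polynomial for (\ref{eq:C}) as $p_m(v)=\sum_{j=0}^m\alpha_j\binom mj v^j(1-v)^{m-j}$. Here $\alpha_0=\alpha_m=0$, because $t(0)=t(1)=0$. For numbers $y_1,\dots,y_m$ with decreasing rearrangement $y_{[1]}\ge\dots\ge y_{[m]}$, define
\[
H_m(y_1,\dots,y_m)=\sum_{j=1}^{m-1}\alpha_j\,(y_{[j]}-y_{[j+1]}).
\]
The coefficients depend only on $m$ and $\Lambda$. For pairs, $H_2=|y_1-y_2|/(2\tau)$.

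\begin{proposition}\label{prop:spacing}\named{Expected spacings}
If $W_1,\dots,W_m$ are i.i.d.\ and integrable with survival function $S$, then $\E H_m(W_1,\dots,W_m)=\int p_m(S(y))\dd y$.
\end{proposition}

For each stratum, put $W_i=(2Z_i-1)Y_i$ and compute
\[
B=(\Lambda-1)\sum_{z=0}^1\frac{1-e_z(X)}{e_z(X)^m}\,\I\{Z_1=\dots=Z_m=z\}\,H_m(W_1,\dots,W_m).
\]
Conditioning on $X$ and applying Propositions \ref{prop:formula} and \ref{prop:spacing} gives
\begin{equation}\label{eq:sandwich}
b(P)\le\E B\le C_m\,b(P).
\end{equation}
Let $\hat b$ be the average of $B$ over strata, and let $\hat\psi_{\nom}$ be the average of $(2Z-1)Y/e_Z(X)$ over units. The \emph{spacing bound} is $\hat\psi_{\nom}+\hat b$. By the law of large numbers and (\ref{eq:sandwich}), it is asymptotically valid and attains the factor in Theorem \ref{thm:main}.

The same inequality shows that the limit of $\hat\psi_{\nom}+\hat b/C_m$ is at most $\psi^+(P)$. Any effect size between $\psi_{\nom}$ and this limit is thus compatible with $P$ and Assumption $\Lambda$, which a conservative bound alone cannot establish. Both statistics are averages over strata, so the central limit theorem supplies confidence limits when $Y$ has finite variance.

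\subsection{Unknown propensity scores}

In a family study, $e(X)$ is usually unknown. The natural estimand is then the effect targeted by fixed-effects regression, $\E[w(X)(Y(1)-Y(0))]/\E[w(X)]$ with $w=e(1-e)$. Write $\psi_{\nom}^w$ and $b^w(P)$ for its nominal value and sharp allowance.

\begin{proposition}\label{prop:unknown}\named{Bounds without the propensity score}
Suppose it is known that $\eta\le e(X)\le1-\eta$, where $0<\eta\le\frac12$, and let $0<\varepsilon\le1$. There is an integer $m\lesssim\sqrt\Lambda/(\eta\varepsilon)$ and a functional of the law of $(Y_i,Z_i)_{i\le m}$ that always lies between $\psi_{\nom}^w+b^w(P)$ and $\psi_{\nom}^w+(1+\varepsilon)b^w(P)$.
\end{proposition}

This estimand equals the ATE when $e\equiv\frac12$. By Theorems \ref{thm:main} and \ref{thm:size}, the order $\sqrt\Lambda/\varepsilon$ is therefore optimal here too, for fixed $\eta$.

\subsection{Theoretical properties under independent sampling}\label{sec:iid}

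Finally we return to the sampling scheme of DG. We observe $n$ independent copies of $(X,Y,Z)$, where $X\in\{1,\dots,k\}$, and we let $n,k\to\infty$ with $\Lambda$ fixed.

\begin{condition}\label{cond}\named{Many covariate levels}
The cell probabilities $r_{xz}=P(X=x,Z=z)$ are known and lie in $[\kappa/k,1/(\kappa k)]$ for a fixed $\kappa\in(0,\frac12]$. The outcome satisfies $\E[Y^2\mid X,Z]\le1$.
\end{condition}

Call a sequence of estimators $\hat\psi$ \emph{$R$-sharp} if, for every $\zeta>0$,
\[
\inf_P\Prb\big(\psi_{\nom}+b(P)-\zeta\le\hat\psi\le\psi_{\nom}+R\,b(P)+\zeta\big)\to1 .
\]
The infimum is over laws that have the given cell probabilities and satisfy Condition \ref{cond}.

Let $I_{xz}$ indicate that cell $(x,z)$ contains at least $m$ observations, and let $\pi_{xz}=\Prb(\Bin(n,r_{xz})\ge m)$. When $I_{xz}=1$, let $H_{xz}$ be $H_m$ applied to the first $m$ values of $(2z-1)Y$ in that cell. The spacing bound is now $\hat\psi_{\nom}+\hat b$ with
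\begin{equation}\label{eq:iid}
\hat b=(\Lambda-1)\sum_{x,z}r_{x,1-z}\,I_{xz}H_{xz}/\pi_{xz}.
\end{equation}

\begin{theorem}\label{thm:iid}\named{Sample size threshold}
Assume Condition \ref{cond}, fix $R>1$, and let $m=m^*(R)$.
\begin{enumerate}[label=(\roman*)]
\item If $n/k^{1-1/m}\to\infty$, the spacing bound is $R$-sharp.
\item If $n/k^{1-1/m}\to0$ and the cells are equally likely, no estimator is $R$-sharp.
\end{enumerate}
\end{theorem}

With equally likely cells, the best attainable factor thus falls in steps. It is infinite for $n\ll k^{1/2}$, equals $\Lambda+1$ for $k^{1/2}\ll n\ll k^{2/3}$, equals $C_3$ for $k^{2/3}\ll n\ll k^{3/4}$, and so on down toward one. At all of these sample sizes, most covariate levels never appear in the data. One can therefore come within any fixed factor of the sharp allowance in a regime where conditional quantiles cannot be estimated consistently.

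\section{Numerical examples}

Table \ref{tab} evaluates $C_m$ in the range covered by the closed form in Theorem \ref{thm:size}(i). It also gives the lower bound (\ref{eq:Klower}) on $K_m$ at $v=\delta+\tau/(m-1)$, taken as a limit when $m=2$. The two agree for pairs and triples and separate from $m=4$ on. These values of $\Lambda$ are larger than is typical in applications. At $\Lambda=2$, Theorem \ref{thm:size} gives $C_2=3$ and $m(C_m-1)\to0.594\ldots$.

\begin{table}[ht]
\centering
\begin{tabular}{lccc|ccccc}
\toprule
&\multicolumn{3}{c|}{$\Lambda=10$}&\multicolumn{5}{c}{$\Lambda=26$}\\
$m$&2&3&4&2&3&4&5&6\\
\midrule
Optimal factor $C_m$&11&3.27&1.87&27&7.26&3.61&2.35&1.77\\
Lower bound on $K_m$&11&3.27&2.22&27&7.26&4.57&3.45&2.83\\
\bottomrule
\end{tabular}
\caption{\textit{Worst-case inflation of the bias allowance, rounded to two decimals.}}
\label{tab}
\end{table}

\section{Conclusion}

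With a known nominal propensity score, the worst-case cost of small strata in the marginal sensitivity model is the constant $C_m$. A sum of spacings attains it. Held-out quantile balancing needs quadratically larger strata for the same guarantee.

Several questions remain. We have not determined how many strata are needed to realize the gain when $m$ grows, and the results of \cite{vkvk} for binomial mixtures suggest that the number is exponential in $m$. We do not know the exact constant when the propensity score is unknown. It would also be useful to compute $b_m(P)$ for a given continuous outcome distribution, since it may be well below its worst-case value.

\appendix
\section{Appendix: proofs}\label{app}

The proofs are ordered so that each relies only on earlier ones. Let $T_d$ be the Chebyshev polynomial of degree $d$. Let $E_d(f;I)$ be the error of best uniform approximation of $f$ on the interval $I$ by polynomials of degree at most $d$. We use the following classical facts. For the first four, see \cite{dl}.
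\begin{enumerate}[label=(F\arabic*)]
\item Let $f$ and $g>0$ be continuous on a compact interval, and let $r$ minimize $\|(f-r)/g\|_\infty$ over polynomials of degree at most $d$. Then $(f-r)/g$ attains its norm with alternating signs at $d+2$ points.
\item If $q$ has degree at most $d$ and $|q|\le1$ on $[-1,1]$, then $|q(x)|\le T_d(x)$ for $x\ge1$.
\item A trigonometric polynomial $q$ of degree at most $d$ satisfies $\|q'\|_\infty\le d\|q\|_\infty$.
\item If $f''$ is Lipschitz on a compact interval $I$, then $E_d(f;I)=O(d^{-3})$.
\item For $|c|<1$, we have $d\,E_d(|x-c|;[-1,1])\to\beta\sqrt{1-c^2}$ \cite{bern}, where $\beta=0.2801\ldots$ \cite{vc}.
\end{enumerate}
We also use two ways of writing the tent function:
\begin{align*}
t(v)&=v(1-v)g(v),&&\text{where } g(v)=1/\max\{1-v,\Lambda v\},\\
t(v)&=v-\ell(v)_+,&&\text{where } \ell(v)=(v-\delta)/\tau.
\end{align*}
The function $g$ is continuous and positive on $[0,1]$. The second line shows that $t(v)+|v-\delta|/(2\tau)$ is affine.

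\subsection{Proof of Propositions \ref{prop:formula} and \ref{prop:spacing}}

\begin{proof}[Proof of Proposition \ref{prop:formula}]
Let $Q=Q(X)$ be the $\tau$-quantile of $Y$ given $X$ and $Z=1$. By Theorem 1 and Proposition 2 of \cite{dg}, the sharp upper bound on $\E Y(1)$ is $\E[YZ/\bar E]$, where $\E[Z/\bar E\mid X]=1$ and $1/\bar E=1+\Lambda^{\operatorname{sign}(Y-Q)}(1-e)/e$ whenever $Y\ne Q$. Write $\E_1$ for expectation given $X$ and $Z=1$. Then
\begin{align*}
\E[YZ/\bar E\mid X]&=Q+e\,\E_1[Y-Q]+(1-e)\,\E_1[\Lambda(Y-Q)_+-\Lambda^{-1}(Q-Y)_+]\\
&=\E_1Y+(1-e)(\Lambda-1)\,\E_1[(Y-Q)_++\Lambda^{-1}(Q-Y)_+].
\end{align*}
The last expectation is $\int_Q^\infty S_1+\Lambda^{-1}\int_{-\infty}^Q(1-S_1)$. This equals $\int t(S_1)$, since $S_1\le\delta$ to the right of $Q$ and $S_1>\delta$ to the left. Exchanging the arms and negating $Y$ gives the sharp upper bound on $-\E Y(0)$. By Theorem 2 of \cite{dg}, $\psi^+$ is the sum of these two bounds.
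\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:spacing}]
Let $N(y)=\#\{i:W_i>y\}$. Since $\alpha_0=\alpha_m=0$, we have $H_m=\int\alpha_{N(y)}\dd y$. The integral of $|\alpha_{N(y)}|$ is at most $\max_j|\alpha_j|$ times the sample range, so Fubini's theorem applies. Finally $N(y)\sim\Bin(m,S(y))$, so $\E\alpha_{N(y)}=p_m(S(y))$.
\end{proof}

\subsection{Proof of Proposition \ref{prop:pair} and Theorem \ref{thm:main}}

\begin{proof}[Proof of Proposition \ref{prop:pair}]
For $m=1$, let $\nu$ be uniform on $\{0,1\}$ and let $\nu'$ be the point mass at $\frac12$.

Let $m\ge2$. The feasible polynomials in (\ref{eq:C}) are the products $v(1-v)r(v)$ with $\deg r\le m-2$ and $1\le r/g\le C$. Take an optimal $r$. Then $2r/(C_m+1)$ minimizes $\|1-q/g\|_\infty$ over $q$ of degree at most $m-2$, because an error $\gamma<1$ can be rescaled to give the ratio $(1+\gamma)/(1-\gamma)$. By (F1), there are points $v_1<\dots<v_m$ in $[0,1]$ at which $r/g$ alternates between $C_m$ and $1$. Let $A$ and $A'$ index the points of these two kinds.

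The divided difference weights $\lambda_i=1/\prod_{j\ne i}(v_i-v_j)$ alternate in sign and annihilate polynomials of degree at most $m-2$. For each such polynomial $q$,
\begin{equation}\label{eq:divided}
\sum_{i\in A'}|\lambda_i|q(v_i)=\sum_{i\in A}|\lambda_i|q(v_i).
\end{equation}
Taking $q=r$ gives $\sum_{A'}|\lambda_i|g(v_i)=C_m\sum_A|\lambda_i|g(v_i)$. If $v_1=0$ or $v_m=1$, move these points slightly inward and recompute the weights. Identity (\ref{eq:divided}) still holds, and by continuity $\sum_{A'}|\lambda_i|g(v_i)>C\sum_A|\lambda_i|g(v_i)>0$.

Give $v_i$ the mass $c|\lambda_i|/(v_i(1-v_i))$, under $\nu$ if $i\in A$ and under $\nu'$ if $i\in A'$. Choose $c>0$ so that both total masses are at most $\frac12$. Add atoms at $0$ and $1$ so that $v$ and $1-v$ each integrate to $\frac12$ under both measures. The results are probability measures. They agree on $1$, on $v$, and by (\ref{eq:divided}) on every $v(1-v)q(v)$, hence on all polynomials of degree at most $m$. Finally, $\int t\dd\nu=c\sum_A|\lambda_i|g(v_i)$ and $\int t\dd\nu'=c\sum_{A'}|\lambda_i|g(v_i)$.
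\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Clearly $b(P)\le b_m(P)$. If $P'^{(m)}=P^{(m)}$, then (\ref{eq:sandwich}) gives $b(P')\le\E_{P'}B=\E_PB\le C_mb(P)$. Conversely, for $C<C_m$, Proposition \ref{prop:pair} gives $P_\nu^{(m)}=P_{\nu'}^{(m)}$ and $b(P_{\nu'})>Cb(P_\nu)>0$.

For the last claim, replace each outcome $Y$ in this pair by $MY+\xi$, with independent standard normal noise $\xi$. The two laws remain indistinguishable and have the required densities. Adding $\xi$ changes each survival function by at most $\E|\xi|\le1$ in $L^1$. As $t$ is $1$-Lipschitz, the new allowances are within $\Lambda-1$ of $Mb(P_\nu)$ and $Mb(P_{\nu'})$. Their ratio exceeds $C$ for large $M$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:size}}

\subsubsection{The closed form}

Put $d=m-1$ and $x(v)=(1+\delta-2v)/\tau$. This map sends $[\delta,1]$ onto $[-1,1]$, and $x_0:=x(0)=1+2/\Lambda=\cosh2a$.

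Suppose $t\le p\le Ct$. Then $s(v)=\Lambda p(v)/(1-v)$ is a polynomial of degree at most $d$, with $s(0)=0$ and $1\le s\le C$ on $[\delta,1]$. Applying (F2) to $(C+1-2s)/(C-1)$ gives
\[
\frac{C+1}{C-1}\le T_d(x_0)=\cosh(2da),
\]
which is equivalent to $C\ge\coth^2(da)$.

For the converse, take
\[
s(v)=\frac{T_d(x_0)-T_d(x(v))}{T_d(x_0)-1},\qquad p(v)=\frac{(1-v)s(v)}{\Lambda}.
\]
On $[\delta,1)$ we have $p/t=s\in[1,\coth^2(da)]$. On $[0,\delta]$, the function $s$ is concave because $T_d$ is convex on $[1,\infty)$, and $s(0)=0$, $s(\delta)=1$. Hence $p/t=(1-v)s(v)/(\Lambda v)$ is nonincreasing on $(0,\delta]$ and equals $1$ at $\delta$. Using $1/\Lambda=\sinh^2a$ and $1/\tau=\cosh^2a$, its limit at zero is
\[
\frac{s'(0)}{\Lambda}=\frac{2}{\Lambda\tau}\cdot\frac{d\coth(da)}{\sinh2a}=d\sinh a\cosh a\,\coth(da).
\]
So $C_m=\coth^2(da)$ whenever $d\sinh a\cosh a\tanh(da)\le1$. For $d=1$ the left side is $1/\Lambda$. In general it is at most $d\sqrt{\Lambda+1}/\Lambda$, which is at most one if $\Lambda\ge d^2+1$. This proves (i).

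\subsubsection{The order of magnitude}

If $m\le\sqrt\Lambda$, part (i) gives $C_m-1=1/\sinh^2(da)$. Here $da\le1$ and $a\asymp\Lambda^{-1/2}$, so $C_m-1\asymp\Lambda/m^2$, as required. For $m\ge\sqrt\Lambda$ we must show $C_m-1\asymp\sqrt\Lambda/m$.

\emph{Upper bound.} Let $G(\theta)=g(\sin^2(\theta/2))$. The function $G^{-1/2}=\max\{|\cos(\theta/2)|,\sqrt\Lambda|\sin(\theta/2)|\}$ is at least $\frac12$ and has Lipschitz constant $\sqrt\Lambda/2$. Therefore
\[
(1+\sqrt\Lambda|h|)^{-2}\le G(\theta+h)/G(\theta)\le(1+\sqrt\Lambda|h|)^2 .
\]
Let $\xi\in[-\pi,\pi]$ have the Fej\'er--Korovkin density, proportional to $|\sum_{j=1}^{m-1}s_j\exp(\mathrm{i}jh)|^2$ with $s_j=\sin(j\pi/m)$. This is an even trigonometric polynomial of degree $m-2$. From $s_{j-1}+s_{j+1}=2\cos(\pi/m)s_j$ we get $\E\cos\xi=\cos(\pi/m)$. Hence
\[
\E\xi^2\le\pi^2\,\E\sin^2(\xi/2)=\pi^2\sin^2(\pi/(2m))\le25/m^2 .
\]
The convolution $\E G(\theta+\xi)$ equals $r(\sin^2(\theta/2))$ for a polynomial $r$ of degree at most $m-2$. By the inequalities of Jensen and Minkowski, $r/g$ lies between $(1+5\sqrt\Lambda/m)^{-2}$ and $(1+5\sqrt\Lambda/m)^2$. Thus $C_m-1\le(1+5\sqrt\Lambda/m)^4-1\lesssim\sqrt\Lambda/m$.

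\emph{Lower bound.} Put $J=\Lambda^{-1/2}$ and $\Delta=(C_m-1)\delta$. Let $f(\theta)=t(\sin^2(\theta/2))$ and $q(\theta)=p_m(\sin^2(\theta/2))$, so that $0\le q-f\le\Delta$. The Lipschitz constant of $f$ is at most $\max\{\sqrt\delta,1/(2\Lambda)\}\le J$. We claim that $\Delta\ge J/(800m)$, and in proving this we may assume $\Delta\le J/m$.

Let $M=\|q'\|_\infty$. By (F3), $\|q''\|_\infty\le mM$. Starting at a point where $|q'|=M$, the function $q$ changes by at least $M/(2m)$ over a step of length $1/m$. It changes by at most $J/m+\Delta$, so $M\le4J$.

Choose $\theta_0\in(0,\pi/2)$ with $\sin^2(\theta_0/2)=\delta$, and let $h=1/(40m)$. Then $h\le J\le2\sqrt\delta\le\theta_0$. The function $f$ is maximal at $\theta_0$, and
\[
f(\theta_0)-f(\theta_0-h)=\sin(h/2)\sin(\theta_0-h/2)\ge h\sqrt\delta/\pi\ge hJ/5 .
\]
It follows that
\[
hJ/5-2\Delta\le2q(\theta_0)-q(\theta_0-h)-q(\theta_0+h)\le h^2\|q''\|_\infty\le4Jmh^2 .
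\]
This proves the claim. Hence $C_m-1=(\Lambda+1)\Delta\ge\sqrt\Lambda/(800m)$, which completes (ii).

\subsubsection{The limiting constant}

Write $E_d=E_d(t;[0,1])$. Since $t(v)+|v-\delta|/(2\tau)$ is affine, (F5) and a change of variables give
\[
dE_d\to\frac{\beta\sqrt{\delta\tau}}{2\tau}=\frac{\beta}{2\sqrt\Lambda}.
\]
From $0\le p_m-t\le(C_m-1)\delta$ we get $(C_m-1)\delta\ge2E_m$. So $\liminf m(C_m-1)\ge\beta/(\delta\sqrt\Lambda)$, which is the stated constant.

For the reverse inequality, we use a best uniform approximation near $\delta$ and the two linear pieces of $t$ elsewhere. Fix $0<\rho<\delta/2$, let $j=\lceil m^{2/3}\rceil$, and let $q$ attain $E_{m-j}$. With $\hat v\sim\Bin(j,v)/j$, define
\[
p(v)=v\,\Prb(\hat v\le\delta-\rho)+\frac{1-v}{\Lambda}\,\Prb(\hat v\ge\delta+\rho)+q(v)\,\Prb(|\hat v-\delta|<\rho).
\]
For large $m$ this is a polynomial of degree at most $m$. The binomial fourth moment satisfies $\E(\hat v-v)^4\le2v(1-v)/j^2$, and $v(1-v)\le\Lambda t(v)$. Therefore
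\begin{equation}\label{eq:tail}
\Prb(|\hat v-v|\ge\rho)\le2\Lambda t(v)/(j^2\rho^4).
\end{equation}
The difference $p-t$ is a sum of three terms, obtained by subtracting $t(v)$ from $v$, from $(1-v)/\Lambda$ and from $q(v)$. Each of these differences is at most one in absolute value. The first term vanishes unless $v>\delta$ and the second vanishes unless $v<\delta$, so (\ref{eq:tail}) bounds both. It also bounds the third when $|v-\delta|\ge2\rho$. When $|v-\delta|<2\rho$, the third is at most $E_{m-j}\le E_{m-j}\,t(v)/(\delta-2\rho)$. Thus $|p-t|\le\gamma t$ on $[0,1]$, where
\[
\gamma=\frac{E_{m-j}}{\delta-2\rho}+\frac{6\Lambda}{j^2\rho^4},\qquad m\gamma\to\frac{\beta}{2\sqrt\Lambda\,(\delta-2\rho)}.
\]
Since $C_m\le(1+\gamma)/(1-\gamma)$, letting $m\to\infty$ and then $\rho\to0$ proves (iii). \qed

\subsection{Proof of Theorem \ref{thm:qb}}

\subsubsection{Upper bound}

Fix $z$ and $y$, and let $V=S_z(y\mid X)$. Let $\hat v$ be the fraction of the $m-1$ signed arm-$z$ outcomes in $\widetilde X$ that exceed $y$. Since $\ell$ is affine,
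\[
t(\E[V\mid\widetilde X])\le\E\big[V-\ell(V)\I\{\hat v>\delta\}\mid\widetilde X\big].
\]
The variable inside the expectation equals $t(V)$ when $V$ and $\hat v$ are on the same side of $\delta$, and equals $t(V)+|\ell(V)|$ otherwise. Comparing (\ref{eq:b}) with (\ref{eq:bQB}) gives
\begin{equation}\label{eq:regret}
b_m^{\QB}(P)-b(P)\le(\Lambda-1)\sum_z\E\Big[(1-e_z(X))\int\varrho\big(S_z(y\mid X)\big)\dd y\Big],
\end{equation}
where $\varrho(v)=2u\,\Prb(|\hat v-v|\ge u)$ with $u=|v-\delta|$ and $\hat v\sim\Bin(m-1,v)/(m-1)$.

Let $\sigma^2=v(1-v)/(m-1)$. Markov's inequality gives $\varrho(v)\le2\min\{\sigma,\sigma^2/u\}$. If $u\le\delta/2$, then $t(v)\ge\delta/2$ and $\sigma^2\lesssim\delta/m$, so $\varrho(v)\lesssim\sqrt{\Lambda/m}\,t(v)$. If $u>\delta/2$, we use $v(1-v)=t(v)/g(v)\le(1+\Lambda u)t(v)$ to obtain $\varrho(v)\lesssim(\Lambda/m)t(v)$. Substituting into (\ref{eq:regret}) proves the upper bound.

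\subsubsection{Lower bound}

We need two observations. First, suppose $X$ takes two values with probabilities $w_0,w_1$. Suppose that at these values $V$ equals $v_0<\delta$ and $v_1>\delta$, and that $\widetilde X$ has laws $L_0$ and $L_1$. From $t(v)=v-\ell(v)_+$,
\begin{equation}\label{eq:twopoint}
\E\,t(\E[V\mid\widetilde X])-\E\,t(V)=\E\,\ell(V)_+-\E\big(\E[\ell(V)\mid\widetilde X]\big)_+=\int\min\big\{w_0|\ell(v_0)|\dd L_0,\;w_1\ell(v_1)\dd L_1\big\}.
\end{equation}
Second, let $0<h\le\min\{\delta,\frac14\sqrt{\delta\tau/m}\}$. The Kullback--Leibler divergence of $\Bin(m-1,\delta\pm h)$ from $\Bin(m-1,\delta)$ is at most $mh^2/(\delta\tau)\le\frac1{16}$. By Pinsker's inequality and the triangle inequality,
\begin{equation}\label{eq:tv}
\mathrm{TV}\big(\Bin(m-1,\delta-h),\Bin(m-1,\delta+h)\big)\le\tfrac12 .
\end{equation}

Now consider $P_\nu$ from (\ref{eq:Pnu}) with $\nu$ supported on $\{v_0,v_1\}$. Here $b_m^{\QB}/b-1$ equals (\ref{eq:twopoint}) divided by $\int t\dd\nu$.

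If $\Lambda\le16m$, then $h=\frac14\sqrt{\delta\tau/m}$ is at most $\delta$. Put equal mass at $\delta\pm h$. By (\ref{eq:tv}), the quantity (\ref{eq:twopoint}) is at least $h/(4\tau)$. Since $t\le\delta$, we get $K_m-1\ge h/(4\delta\tau)\ge\frac1{16}\sqrt{\Lambda/m}$, which has the required order in this range.

For any $\Lambda$, we may instead take $v_0=0$, $v_1=v\in(\delta,1)$ and $w_i\propto1/|\ell(v_i)|$. The laws $L_0$ and $L_1$ overlap with mass $(1-v)^{m-1}$, so
\begin{equation}\label{eq:Klower}
K_m\ge1+(1-v)^{m-1}\frac{\ell(v)}{t(v)}=1+(1-v)^{m-2}\big((\Lambda+1)v-1\big).
\end{equation}
If $\Lambda>16m$, the choice $v=1/m$ gives $K_m-1\ge\Lambda/(4m)$. This completes the first claim, and the second follows from Theorem \ref{thm:size}(ii). \qed

\subsection{Proof of Theorem \ref{thm:density}}

In this proof, constants may depend on $\Lambda$.

\subsubsection{Upper bounds}

Let $j$ be the largest odd integer with $4j-2\le m$, so that $j\asymp m$. Let $\xi\in[-1,1]$ have density $\omega(x)\propto(T_j(x)/x)^4$, an even polynomial of degree $4j-4$. Since $|T_j(x)|=|\sin(j\arcsin x)|$, we have $|T_j(x)|\le\min\{1,j|x|\}$, and $|T_j(x)|\ge2j|x|/\pi$ for $|x|\le1/j$. Thus $\E\xi^2\lesssim j/j^3\lesssim m^{-2}$. With $u=v-\delta$, define
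\[
p(v)=t(v)+\frac{|u|}{2\tau}\Prb(|\xi|>|u|)=\Big(t(v)+\frac{|u|}{2\tau}\Big)-\frac{u}{2\tau}\int_{-u}^u\omega(x)\dd x .
\]
This is a polynomial of degree at most $m$. It satisfies $p\ge t$ and $\int_0^1(p-t)\le\E\xi^2/(2\tau)$.

Replace $t$ by $p$ in (\ref{eq:b}), and integrate only over the unit interval that contains $(2z-1)Y$. The result depends only on $P^{(m)}$, because for $i\le m$,
\[
\E\big[(1-e_z)S_z(y\mid X)^i\big]=\E\Big[\frac{1-e_z}{e_z^{\,i}}\prod_{l\le i}\I\{Z_l=z,\ (2z-1)Y_l>y\}\Big].
\]
Every law indistinguishable from $P\in\mathcal D$ has outcomes in $[0,1]$, so this quantity bounds $b_m(P)$ from above. Under $P$ the densities are at least $\frac12$, and the substitution $v=S_z(y\mid X)$ gives
\[
b_m(P)-b(P)\le2(\Lambda-1)\int_0^1(p-t)\lesssim m^{-2}.
\]
The same substitution in (\ref{eq:regret}) gives $b_m^{\QB}(P)-b(P)\le2(\Lambda-1)\int_0^1\varrho$. This is $O(m^{-1})$, since Hoeffding's inequality gives $\varrho(v)\le4|u|\exp(-2(m-1)u^2)$.

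\subsubsection{Lower bounds}

Let $w=2\delta/3$ and $I=[2\delta/3,4\delta/3]$. Take $e\equiv\frac12$, uniform control outcomes, and $X\in I$. Given $X=v$, let the treated outcome have density $(1-v)/(1-w)$ on $[0,1-w]$ and $v/w$ on $(1-w,1]$. All such laws belong to $\mathcal D$. Up to an additive constant, their allowance is $\frac12(\Lambda-1)\E D(X)$, where
\[
D(v)=\frac{1-w}{1-v}\int_v^1t+\frac wv\int_0^vt .
\]
Now $\int_0^vt=v^2/2-(v-\delta)_+^2/(2\tau)$, and $w/\delta\ne(1-w)/(1-\delta)$. So $D$ is a nonzero multiple of $(v-\delta)|v-\delta|$ plus a function with Lipschitz second derivative on $I$.

It is classical that $E_m(x|x|;[-1,1])\gtrsim m^{-2}$, and we include the short argument. The sine coefficients of $\sin\theta|\sin\theta|$ are $-8/(\pi j(j^2-4))$ for odd $j$ and zero for even $j$. Integrate this function against
\[
\sum_{|l|<m}(1-|l|/m)\sin((2m+l)\theta),
\]
which is the Fej\'er kernel times $\sin(2m\theta)$. The test function has $L^1$ norm at most $2\pi$ and is orthogonal to trigonometric polynomials of degree at most $m$. The integral has absolute value of order $m\cdot m^{-3}$, which gives the claim.

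Together with (F4), this yields $E_m(D;I)\gtrsim m^{-2}$ for large $m$. Take the $m+2$ alternation points of the best approximation to $D$, and normalize the positive and negative parts of their divided difference weights. As in (\ref{eq:divided}), we obtain two distributions on $I$ with the same first $m$ moments, under which the means of $D$ differ by $2E_m(D;I)$. The law of a stratum is a polynomial of degree at most $m$ in $v$, so the two populations are indistinguishable. This proves the first lower bound for large $m$. The remaining $m$ follow because $b_m$ is nonincreasing in $m$.

For the second lower bound, let $X$ equal $\delta\pm h$ with equal probability, where $h=\delta/(4\sqrt m)$. The likelihood of $\widetilde X$ depends on $X$ only through the number of treated outcomes above $1-w$, so (\ref{eq:tv}) applies. For $|y-(1-w)|\le h/4$, the two values of $S_1(y\mid X)$ lie on opposite sides of $\delta$ at distance at least $h/2$. At these $y$, the quantity (\ref{eq:twopoint}) is at least $h/(8\tau)$. At all other $y$ its left side is nonnegative, by concavity of $t$. Integrating gives $b_m^{\QB}-b\gtrsim h^2\asymp m^{-1}$. \qed

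\subsection{Proof of Proposition \ref{prop:unknown}}

\begin{proof}
The nominal value is identified as $\psi_{\nom}^w=\E[Z_1(1-Z_2)(Y_1-Y_2)]/\E[Z_1(1-Z_2)]$, where the denominator equals $\E w(X)$. Applying Proposition \ref{prop:formula} to the outcome $w(X)Y$ gives
\[
b^w(P)=\frac{\Lambda-1}{\E w(X)}\sum_z\E\Big[e_z(1-e_z)^2\int t\big(S_z(y\mid X)\big)\dd y\Big].
\]
Let $j=m^*(1+\varepsilon/3)$, and let $m$ be the least integer with $(m-3)\eta\ge\max\{2j,16/\varepsilon\}$. By Theorem \ref{thm:size}, $m\lesssim\sqrt\Lambda/(\eta\varepsilon)$. Given $X$, Chebyshev's inequality shows that at least $j$ of the units $4,\dots,m$ fall in arm $z$ with probability at least $1-\varepsilon/4$. On that event, let $H^z$ be $H_j$ applied to the first $j$ of their signed outcomes. Otherwise let $H^z=0$. By Proposition \ref{prop:spacing} and conditional independence, the identified quantity
\[
\frac{\Lambda-1}{(1-\varepsilon/4)\,\E w(X)}\sum_z\E\big[\I\{Z_1=z,\ Z_2=Z_3=1-z\}\,H^z\big]
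\]
lies between $b^w(P)$ and $b^w(P)(1+\varepsilon/3)/(1-\varepsilon/4)\le(1+\varepsilon)b^w(P)$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:iid}}

\begin{proof}
Constants may depend on $m$, $\Lambda$ and $\kappa$.

(i) Condition \ref{cond} gives uniform overlap, so $\hat\psi_{\nom}$ is unbiased with variance $O(1/n)$. Given all the $(X_i,Z_i)$, the statistics $H_{xz}$ from cells with $I_{xz}=1$ are independent, with bounded second moments and means $h_{xz}=\int p_m(S_z(y\mid x))\dd y\ge0$. Since $r_{x,1-z}=P(X=x)(1-e_z(x))$, the estimator (\ref{eq:iid}) satisfies $b(P)\le\E\hat b\le C_mb(P)\le R\,b(P)$.

For distinct cells, the covariance of $I_{xz}H_{xz}$ and $I_{x'z'}H_{x'z'}$ is $h_{xz}h_{x'z'}\operatorname{Cov}(I_{xz},I_{x'z'})$. This is nonpositive, because increasing functions of distinct multinomial counts are nonpositively correlated \cite{jp}. To bound $\pi_{xz}$, divide the sample into $m$ blocks of size $\lfloor n/m\rfloor$ and require each block to hit the cell. This gives $\pi_{xz}\gtrsim\min\{1,(n/k)^m\}$. Hence, uniformly in $P$,
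\[
\operatorname{Var}(\hat b)\lesssim\sum_{x,z}\frac{r_{x,1-z}^2}{\pi_{xz}}\lesssim\frac1k+\frac{k^{m-1}}{n^m}\to0 .
\]
Chebyshev's inequality completes the proof of (i).

(ii) We combine moment matching with a count of repeated values, an idea used for support size estimation in \cite{rrss}. Since $R<C_{m-1}$, Proposition \ref{prop:pair} gives $\nu,\nu'$ with the same first $m-1$ moments and $b(P_{\nu'})>R\,b(P_\nu)$. Let $\mu$ be their common mean. Draw $V_1,\dots,V_k$ independently, either all from $\nu$ or all from $\nu'$. At level $x$, let treated outcomes be $\mathrm{Bernoulli}(V_x)$ and let control outcomes be zero.

The $(X_i,Z_i)$ have the same law under the two priors. Given any configuration in which no level occurs $m$ or more times, the outcomes also have the same law. The total variation distance between the two laws of the sample is therefore at most $n^m/k^{m-1}\to0$.

By the law of large numbers, $(\psi_{\nom},b(P))$ converges in probability to $(\mu,b(P_\nu))$ under the first prior and to $(\mu,b(P_{\nu'}))$ under the second. Choose $c$ strictly between $\mu+R\,b(P_\nu)$ and $\mu+b(P_{\nu'})$. An $R$-sharp estimator would exceed $c$ with probability tending to zero under the first prior and to one under the second. This contradicts the total variation bound.
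\end{proof}

\end{document}
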